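# A Sharp Lower Bound for Identifying the Best Stationary Markovian Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much Markovian dependence can speed up best arm identification when the arms start in stationarity. For i.i.d. arms, a strategy with error probability $\delta$ needs at least $T^*(\boldsymbol\mu)D_2(\delta\,\|\,1-\delta)$ samples on average. The known extensions of this bound to Markov chains subtract a chain dependent term, which can make them vacuous. We show (Theorem 7, Corollary 8) that stationary Markovian arms need at least **one third** of this number, with nothing subtracted. This holds for any number of arms, any $\delta<1/2$ and any continuous family of irreducible positive recurrent chains on a countable state space, however slowly they mix. The constant $1/3$ is optimal for every number of arms, even for exponential families of positive stochastic matrices (Theorem 11). For other initial distributions the mean return time enters as a factor, and it cannot be traded for an additive term.

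**Keywords:** multi-armed bandits, best arm identification, stationary Markov chains, Gittins index, maximal ergodic lemma

## 1. Introduction

Suppose that $K$ Markov chains have been running for a long time when we arrive. From then on a chain moves only when we sample it, and we want to find the one with the largest stationary mean, with error probability at most $\delta$. Over any fixed number of steps, a stationary chain supplies information at exactly its relative entropy rate. But we see the states, so we can favor a chain that is about to be informative and stop before it goes quiet. How much can this save?

For i.i.d. arms there is nothing to exploit. The change of measure inequality of Kaufmann et al. (2016), which extends a bound of Wald (1945), led Garivier and Kaufmann (2016) to the lower bound $T^*(\boldsymbol\mu)D_2(\delta\,\|\,1-\delta)$, whose terms we define below.

Anantharam et al. (1987) studied regret with Markovian arms. Moulos (2019a,b) introduced the identification problem considered here, and Karthik and Sundaresan (2019) and Karthik et al. (2022) gave asymptotic bounds for related problems. At a fixed confidence level, Moulos (2019a) states the i.i.d. bound minus the sum of the mean return times of the arms. Sethi et al. (2026) prove a bound for tests on one finite ergodic chain, in which the subtracted term comes from the Poisson equation and is controlled through the pseudo-spectral gap and the smallest stationary probability. Neither bound answers our question, because the subtracted term can exceed the main one. In fact, Remark 8 of Moulos (2019a) observes that on an infinite state space the mean return time of a stationary chain is always infinite.

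In this work we show that the largest possible saving is a factor of three. In Section 4 we prove that the inequality of Kaufmann et al. (2016) survives for stationary Markovian arms with the sharp constant $1/(m+1)$, where $m$ is the number of arms on which the two models differ. Best arm identification corresponds to $m=2$, and testing a single chain to $m=1$. The proof combines two classical tools: the index of Gittins (1979), applied with information in place of reward, and the maximal ergodic lemma of Hopf (1954). In Section 5 we construct models and strategies that attain the factor of three in the limit. We also show there that the additive bound of Moulos (2019a, Theorem 4) fails as stated.

## 2. Preliminaries

We work in the setting of Moulos (2019a). Let $S\subset\mathbb R$ be countable, let $\mathcal M$ be a nondegenerate interval, and let $\{P_\mu:\mu\in\mathcal M\}$ be transition probability functions on $S$ with the following properties.

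1. Each $P_\mu$ is irreducible and positive recurrent. We call its stationary distribution $\pi_\mu$.
2. The distribution $\pi_\mu$ has a finite first moment, and its mean is $\mu$.
3. The set $\{(x,y):P_\mu(x,y)>0\}$ does not depend on $\mu$.

The family is *continuous* if $\mu\mapsto P_\mu(x,y)$ is continuous for all $x,y\in S$.

We write $D(\nu\,\|\,\xi)$ for the relative entropy of two distributions, and $D_2(p\,\|\,p')$ for that of two Bernoulli distributions. The information in one transition out of $x$, and the *stationary relative entropy*, are

$$h_{\mu,\lambda}(x):=D\big(P_\mu(x,\cdot)\,\|\,P_\lambda(x,\cdot)\big),\qquad D(\mu\,\|\,\lambda):=\sum_{x\in S}\pi_\mu(x)h_{\mu,\lambda}(x).$$

Since $\pi_\mu$ is positive everywhere, $D(\mu\,\|\,\lambda)\in(0,\infty]$ whenever $\mu\ne\lambda$.

When $S$ is finite, an irreducible stochastic matrix $P$ generates the *exponential family*

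$$P_\theta(x,y)=\frac{P(x,y)e^{\theta y}v_\theta(y)}{\rho(\theta)v_\theta(x)},\qquad\theta\in\mathbb R,\tag{1}$$

where $\rho(\theta)$ and $v_\theta$ are the Perron root and right Perron vector of the matrix $(P(x,y)e^{\theta y})_{x,y}$. If $|S|\ge2$ and all entries of $P$ are positive, then $P_\theta$ is analytic in $\theta$ and its stationary mean is strictly increasing (Moulos, 2019b, Lemma 2). Indexed by its mean, this is a continuous family.

## 3. Markovian Bandit Model

Let $K\ge2$, and let $\mathcal T$ be the set of all $\boldsymbol\mu\in\mathcal M^K$ with a unique largest coordinate, whose index is $a^*(\boldsymbol\mu)$. In the model $(\boldsymbol q,\boldsymbol\mu)$ the arms are independent Markov chains $(X_{a,n})_{n\ge0}$, with initial distributions $q_a$ and transition functions $P_{\mu_a}$. The model is *stationary* if $q_a=\pi_{\mu_a}$ for all $a$. For $\boldsymbol x\in S^K$, we write $(\boldsymbol x,\boldsymbol\mu)$ for the model in which arm $a$ starts at $x_a$. The mean return time of arm $a$ is

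$$R_a:=\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}\big[\inf\{n>0:X_{a,n}=X_{a,0}\}\big]=\sum_{x\in S}\frac{q_a(x)}{\pi_{\mu_a}(x)}.$$

The first sample of arm $a$ reveals $X_{a,0}$, and each later sample reveals one transition. Let $N_a(t)\ge0$ count the transitions of arm $a$ among the first $t$ samples. Let $\mathcal F_t$ be generated by those samples and by an independent random seed.

A strategy consists of a sampling rule, which picks an $\mathcal F_t$-measurable arm at time $t+1$, a stopping time $\tau$, and an $\mathcal F_\tau$-measurable answer $\hat a$. As in Moulos (2019a) and Sethi et al. (2026), the error guarantee must hold for every initial distribution.

**Definition 1 ($\delta$-PC)** *A strategy is $\delta$-PC if $\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}[\tau]<\infty$ and $\mathbb P_{(\boldsymbol q,\boldsymbol\mu)}(\hat a\ne a^*(\boldsymbol\mu))\le\delta$ for all $\boldsymbol q$ and all $\boldsymbol\mu\in\mathcal T$.*

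With $\mathrm{Alt}(\boldsymbol\mu):=\{\boldsymbol\lambda\in\mathcal T:a^*(\boldsymbol\lambda)\neq a^*(\boldsymbol\mu)\}$, the characteristic time is defined by

$$T^*(\boldsymbol\mu)^{-1}:=\sup_{w}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)}\ \sum_{a=1}^Kw_aD(\mu_a\,\|\,\lambda_a),$$

where $w$ ranges over the probability vectors on $\{1,\dots,K\}$.

## 4. Lower Bound on the Sample Complexity

We measure a state by the best rate at which information can be collected starting from it.

**Definition 2** *If $D(\mu\,\|\,\lambda)<\infty$, the information index of $x\in S$ is*

$$G_{\mu,\lambda}(x):=\sup_\sigma\frac{\mathbb E_x\sum_{n=0}^{\sigma-1}h_{\mu,\lambda}(X_n)}{\mathbb E_x\sigma},$$

*where $(X_n)$ is a chain driven by $P_\mu$, and $\sigma\ge1$ ranges over its bounded stopping times.*

This is the undiscounted Gittins index of the reward $h_{\mu,\lambda}$. It takes the place of the relative entropy in the change of measure inequality. The next two lemmas are proved in Appendix A.

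**Lemma 3** *Let $\boldsymbol\mu,\boldsymbol\lambda\in\mathcal M^K$ with all $D(\mu_a\,\|\,\lambda_a)$ finite. Fix a sampling rule, a stopping time $\tau$, and an event $\mathcal E\in\mathcal F_\tau$ contained in $\{\tau<\infty\}$. Then for every $\boldsymbol x\in S^K$,*

$$D_2\big(\mathbb P_{(\boldsymbol x,\boldsymbol\mu)}(\mathcal E)\,\|\,\mathbb P_{(\boldsymbol x,\boldsymbol\lambda)}(\mathcal E)\big)\le\sum_{a:\,\lambda_a\ne\mu_a}G_{\mu_a,\lambda_a}(x_a)\,\mathbb E_{(\boldsymbol x,\boldsymbol\mu)}[N_a(\tau)].$$

For i.i.d. arms $G_{\mu,\lambda}\equiv D(\mu\,\|\,\lambda)$, and we recover the inequality of Kaufmann et al. (2016). In general the index can be much larger than $D(\mu\,\|\,\lambda)$, but only on a set of small stationary probability.

**Lemma 4** *If $0<D(\mu\,\|\,\lambda)<\infty$, then $G_{\mu,\lambda}$ is positive and finite, and*

$$\pi_\mu\{x:G_{\mu,\lambda}(x)>c\}\le\frac{D(\mu\,\|\,\lambda)}{c}\qquad\text{for all }c>0.$$

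The initial distributions enter our bounds only through the functions

$$\beta_a(u):=\inf\{1-q_a(A):A\subseteq S,\ \pi_{\mu_a}(A)\le u\},\qquad u\in[0,1].$$

In a stationary model $\beta_a(u)\ge1-u$.

**Theorem 5** *In the setting of Lemma 3, suppose that $J:=\{a:\lambda_a\ne\mu_a\}$ has $m\ge1$ elements, and that for some $\ell>0$*

$$D_2\big(\mathbb P_{(\boldsymbol x,\boldsymbol\mu)}(\mathcal E)\,\|\,\mathbb P_{(\boldsymbol x,\boldsymbol\lambda)}(\mathcal E)\big)\ge\ell\qquad\text{for all }\boldsymbol x\in S^K.$$

*Then for every $\boldsymbol q$,*

$$\sum_{a\in J}\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}[N_a(\tau)]\,D(\mu_a\,\|\,\lambda_a)\ \ge\ \ell\int_0^1\prod_{a\in J}\beta_a(u)\,du.$$

*In the stationary model the right-hand side is at least $\ell/(m+1)$.*

**Proof** For $a\in J$ let $U_a(x):=D(\mu_a\,\|\,\lambda_a)/G_{\mu_a,\lambda_a}(x)$, which is positive and finite by Lemma 4. Lemma 3 gives

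$$\sum_{a\in J}\mathbb E_{(\boldsymbol x,\boldsymbol\mu)}[N_a(\tau)]\,D(\mu_a\,\|\,\lambda_a)\ \ge\ \min_{a\in J}U_a(x_a)\cdot D_2\big(\mathbb P_{(\boldsymbol x,\boldsymbol\mu)}(\mathcal E)\,\|\,\mathbb P_{(\boldsymbol x,\boldsymbol\lambda)}(\mathcal E)\big).\tag{2}$$

Lemma 4 says that $\pi_{\mu_a}\{U_a<u\}\le u$, and therefore $q_a\{U_a\ge u\}\ge\beta_a(u)$. The initial states are independent, so

$$\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}\Big[1\wedge\min_{a\in J}U_a(X_{a,0})\Big]=\int_0^1\prod_{a\in J}q_a\{U_a\ge u\}\,du\ \ge\ \int_0^1\prod_{a\in J}\beta_a(u)\,du.\tag{3}$$

Averaging (2) over $\boldsymbol x\sim q_1\otimes\dots\otimes q_K$ proves the first claim. The second follows from $\int_0^1(1-u)^m\,du=1/(m+1)$. ■

**Example 6** The constant $1/(m+1)$ is optimal for every $m$. Let a chain move around the cycle $0,1,\dots,p-1$, in which the state $0$ has a duplicate $0'$. From $p-1$ it goes to $0$ with probability $\theta$, and to $0'$ otherwise. Take $m$ arms with $\theta=1-\delta$ under $\boldsymbol\mu$ and $\theta=\delta$ under $\boldsymbol\lambda$. Then $D(\mu_a\,\|\,\lambda_a)=\ell/p$, where $\ell=D_2(\delta\,\|\,1-\delta)$.

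Look at the $m$ initial states, and play the arm closest to completing its cycle until it does so. The event that it lands on $0$ satisfies the hypothesis of Theorem 5. In stationarity, the number of transitions is the minimum of $m$ independent uniform variables on $\{1,\dots,p\}$. Its mean is $\sum_{k=1}^p(k/p)^m\sim p/(m+1)$ as $p\to\infty$.

The best arm can be changed by altering only two arms. This is why the constant in our main result does not depend on $K$.

**Theorem 7** *Let $\delta\in(0,1/2)$ and $\boldsymbol\mu\in\mathcal T$. Assume that the family is continuous, or that the second best arm of $\boldsymbol\mu$ is unique. Then for every $\boldsymbol q$, every $\delta$-PC strategy satisfies*

$$\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}[\tau]\ \ge\ \kappa\,T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta),\qquad\text{where}\quad\kappa:=\min_{b\ne a^*(\boldsymbol\mu)}\int_0^1\beta_{a^*(\boldsymbol\mu)}(u)\beta_b(u)\,du.$$

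**Proof** Label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $\mathcal E=\{\tau<\infty,\ \hat a=1\}$, so that $\mathbb P_{(\boldsymbol x,\boldsymbol\mu)}(\mathcal E)\ge1-\delta$ for all $\boldsymbol x$.

Fix $\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)$ with all $D(\mu_a\,\|\,\lambda_a)$ finite, and let $b=a^*(\boldsymbol\lambda)$. We construct $\boldsymbol\lambda'$ from $\boldsymbol\mu$ by replacing $\mu_1$ with $\lambda_1$, and possibly $\mu_b$ with $\lambda_b$, so that

$$\mathbb P_{(\boldsymbol x,\boldsymbol\lambda')}(\mathcal E)\le\delta\qquad\text{for all }\boldsymbol x\in S^K.\tag{4}$$

Suppose first that the second best arm is unique. If $\lambda_1<\mu_2$, we replace only $\mu_1$, and arm $2$ becomes the unique best arm. Otherwise $\lambda_b>\lambda_1\ge\mu_2$. We then replace both coordinates, and arm $b$ becomes the unique best arm. In both cases $\boldsymbol\lambda'\in\mathrm{Alt}(\boldsymbol\mu)$, which gives (4).

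Suppose instead that the family is continuous. We replace both coordinates. Since $\lambda'_b>\lambda'_1$, the vector $\boldsymbol\lambda'$ is a limit of vectors in $\mathrm{Alt}(\boldsymbol\mu)$ with distinct coordinates. The probability of $\mathcal E$ is a sum, over countably many finite histories, of nonnegative continuous functions of the parameter vector. Fatou's lemma gives (4).

Theorem 5 now applies to $\boldsymbol\mu$ and $\boldsymbol\lambda'$, with $\emptyset\ne J\subseteq\{1,b\}$ and $\ell=D_2(1-\delta\,\|\,\delta)=D_2(\delta\,\|\,1-\delta)$. Write $n_a=\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}[N_a(\tau)]$. Since $\beta_a\le1$, for every $\varepsilon>0$ we get

$$\sum_{a=1}^K(n_a+\varepsilon)D(\mu_a\,\|\,\lambda_a)\ \ge\ \sum_{a\in J}n_aD(\mu_a\,\|\,\lambda'_a)\ \ge\ \kappa\ell.$$

The left-hand side is also at least $\kappa\ell$ when some $D(\mu_a\,\|\,\lambda_a)$ is infinite, so the bound holds on all of $\mathrm{Alt}(\boldsymbol\mu)$. Taking $w_a$ proportional to $n_a+\varepsilon$ and using $\sum_aN_a(\tau)\le\tau$, we obtain

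$$T^*(\boldsymbol\mu)^{-1}\ge\frac{\kappa\ell}{\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}[\tau]+K\varepsilon}.$$

Letting $\varepsilon\downarrow0$ completes the proof. ■

Without the assumption on continuity or ties, or if $\mathcal T$ is replaced by any subset, we can take $\boldsymbol\lambda'=\boldsymbol\lambda$. This gives the constant $1/(K+1)$ in the stationary model.

**Corollary 8** *Under the assumptions of Theorem 7, in the stationary model*

$$\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}[\tau]\ \ge\ \frac13\,T^*(\boldsymbol\mu)\,D_2(\delta\,\|\,1-\delta).$$

*For other initial distributions the same bound holds with $1/3$ replaced by*

- *$1/(3W)$, if $q_a\le W\pi_{\mu_a}$ for all $a$;*
- *$(1-\varepsilon)^3/3$, if each $q_a$ is within total variation distance $\varepsilon\le 1$ of $\pi_{\mu_a}$;*
- *$1/(2R)$, if $R_a\le R$ for all $a$, and $1/R$ if in addition the initial states are deterministic.*

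**Proof** If $q_a\le W\pi_{\mu_a}$, then $\beta_a(u)\ge(1-Wu)^+$, and the stationary model is the case $W=1$. Under the total variation assumption $\beta_a(u)\ge(1-\varepsilon-u)^+$. Integrating the squares gives the stated constants.

A set of stationary probability at most $u$ contains no state with $\pi_{\mu_a}(x)>u$. Hence $\beta_a(u)\ge\mathbb P(Z_a>u)$, where $Z_a:=\pi_{\mu_a}(X_{a,0})$. For $a\ne b$, independence and Jensen's inequality give

$$\int_0^1\beta_a(u)\beta_b(u)\,du\ \ge\ \mathbb E\min(Z_a,Z_b)\ \ge\ \frac1{\mathbb E\max(1/Z_a,1/Z_b)}.$$

The denominator is at most $R_a+R_b$. For deterministic initial states it equals $\max(R_a,R_b)$. ■

**Remark 9 (one chain)** The proof of Theorem 5 allows $K=1$, and it uses nothing about the alternative kernel except that the relative entropy is finite. Consider a test that, from every initial state, stops almost surely under $P$ and stops with probability at most $\alpha$ under each kernel of a null class. Let $D^{\inf}$ be the infimum of the stationary relative entropies of $P$ with respect to the kernels of that class. With $\mathcal E=\{\tau<\infty\}$ and $\ell=\log(1/\alpha)$, a stationary start gives

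$$\mathbb E[\tau]\ge\frac{\log(1/\alpha)}{2D^{\inf}}.$$

For finite ergodic chains, Sethi et al. (2026, Theorem 3.3) obtain $\big(\log(1/\alpha)/D^{\inf}-2C_P/\min_x\pi(x)\big)^+$, where $C_P$ is a mixing constant. Their bound is stronger for a fixed finite chain and small enough $\alpha$. Ours is stronger as soon as their correction exceeds half of the main term, and it also covers infinite state spaces.

**Remark 10 (a weaker guarantee)** Suppose that a strategy is only required to be correct in stationary models. The initial states then carry information too, but the constant is unchanged. If $\boldsymbol\lambda\in\mathrm{Alt}(\boldsymbol\mu)$ differs from $\boldsymbol\mu$ on a set $J$ of $m$ arms, with finite relative entropies, then in the stationary model

$$\sum_{a\in J}\mathbb E[N_a(\tau)]D(\mu_a\,\|\,\lambda_a)\ge\Big(\frac1{m+1}-\delta\Big)\log\frac1\delta-\log2-\sum_{a\in J}D(\pi_{\mu_a}\,\|\,\pi_{\lambda_a}).$$

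The proof is in Appendix A.4.

## 5. Optimality of the Constants

Example 6 separates two given models, whereas a $\delta$-PC strategy must be correct on all of $\mathcal T$. The next theorem shows that the factor of three can be gained nevertheless. The proofs for this section are in Appendix B.

**Theorem 11** *Let $K\ge2$, $\delta\in(0,1/2)$ and $L=\log(1/\delta)$.*

*(a) For every $c>L/3$ there are a continuous family on a finite state space, a vector $\boldsymbol\mu\in\mathcal T$ and a $\delta$-PC strategy such that, in the stationary model, $\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}[\tau]\le c\,T^*(\boldsymbol\mu)$.*

*(b) For $c=L/3+2\sqrt{KL}+3K$, the family can be taken to be an exponential family generated by a positive stochastic matrix.*

Taking the infimum over continuous families, stationary models and $\delta$-PC strategies, we conclude that for every $K$ and $\delta$,

$$\frac13D_2(\delta\,\|\,1-\delta)\ \le\ \inf\frac{\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}[\tau]}{T^*(\boldsymbol\mu)}\ \le\ \frac13\log\frac1\delta.\tag{5}$$

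The two sides differ by $O(\delta\log(1/\delta))$ as $\delta\to0$.

The constant $1/R$ in Corollary 8 is optimal as well.

**Proposition 12** *Let $K=2$, $\delta\in(0,1/2)$ and $R>1$. There are continuous families on five states, and models with deterministic initial states, $R_1=R_2=R$ and arbitrarily large $T^*(\boldsymbol\mu)$, for which some $\delta$-PC strategy satisfies*

$$\mathbb E_{(\boldsymbol q,\boldsymbol\mu)}[\tau]\le\frac1R\,T^*(\boldsymbol\mu)\log\frac8\delta.$$

If $R>\log(8/\delta)/D_2(\delta\,\|\,1-\delta)$, the difference $T^*(\boldsymbol\mu)D_2(\delta\,\|\,1-\delta)-\mathbb E[\tau]$ is therefore unbounded while the return times stay fixed. So it is not bounded by $\sum_aR_a$, as Theorem 4 of Moulos (2019a) asserts, nor by any other function of the return times.

The discrepancy comes from Lemma 3 of that paper, whose proof gives the excursion that straddles a stopping time the mean length of an ordinary excursion. For a direct check, let a chain on $\{0,1\}$ switch states with probability $\varepsilon<1/2$. Start it at $0$ and stop it when it reaches $1$. The mean number of transitions from $0$ to $0$ is $(1-\varepsilon)/\varepsilon$, which exceeds the lemma's bound $\frac{1-\varepsilon}2\big(\frac1\varepsilon+2\big)$. Our families vary with $\delta$, so they do not conflict with the asymptotic lower bound of that paper.

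## 6. Conclusion

Relative to the i.i.d. lower bound, stationary Markovian dependence saves at most a factor of three in best arm identification, and this factor is sharp. For other initial distributions, Theorem 7 bounds the saving without reference to mixing. We have not determined the exact value of the infimum in (5) at a fixed $\delta$. Our extremal chains travel around a cycle, and it would be interesting to find the optimal constant for reversible chains.

## Appendix A. Lower Bound on the Sample Complexity

### A.1. Optimal Stopping

Fix $\mu,\lambda$ with $0<D(\mu\,\|\,\lambda)<\infty$, and abbreviate $P=P_\mu$, $\pi=\pi_\mu$, $h=h_{\mu,\lambda}$ and $G=G_{\mu,\lambda}$. We write $\pi(f)=\sum_x\pi(x)f(x)$ and $Pf(x)=\sum_yP(x,y)f(y)$. For $c>0$ define

$$V_0=0,\qquad V_{n+1}=\max\{0,\ h-c+PV_n\}.$$

By induction, $0\le V_n\le V_{n+1}$ and $\pi(PV_n)=\pi(V_n)\le n\pi(h)<\infty$. Since $\pi$ is positive, all these functions are finite. Backward induction shows that $V_n(x)$ is the maximum of $\mathbb E_x\sum_{k<\sigma}(h(X_k)-c)$ over stopping times $0\le\sigma\le n$. Under $\mathbb P_x$ the event $\{\sigma=0\}$ has probability zero or one, so

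$$G(x)>c\iff V_n(x)>0\text{ for some }n.\tag{6}$$

### A.2. Proof of Lemma 4

We follow the proof of Hopf's lemma given by Garsia (1965). Let $A_n=\{V_n>0\}$ for $n\ge1$. On $A_n$ we have $V_n=h-c+PV_{n-1}\le h-c+PV_n$. Outside $A_n$ we have $V_n=0\le PV_n$. Thus

$$V_n\le(h-c)1_{A_n}+PV_n.$$

Integrating against $\pi$ and cancelling the finite quantity $\pi(V_n)=\pi(PV_n)$ gives $c\,\pi(A_n)\le\pi(h)$. By (6) the sets $A_n$ increase to $\{G>c\}$, which proves the inequality.

If $c>\pi(h)/\pi(x)$, the inequality forces $G(x)\le c$, so $G$ is finite. By irreducibility, every state leads to a state where $h>0$, so $G$ is positive. ■

### A.3. Proof of Lemma 3

Fix an integer $T\ge1$ and an arm $a$ with $\lambda_a\neq\mu_a$. We use the notation of Appendix A.1 for the pair $(\mu_a,\lambda_a)$, with $c=G(x_a)$. This is the fair charge of Weber (1992). By (6), $V_T(x_a)=0$.

Let $Y_t=X_{a,N_a(t)}$ be the current state of arm $a$, which equals $x_a$ until its first transition. Set

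$$M_t=\sum_{n<N_a(t)}\big(h(X_{a,n})-c\big)+V_{T-t}(Y_t),\qquad0\le t\le T.$$

The event that sample $t+1$ is a transition of arm $a$ belongs to $\mathcal F_t$. On this event, under $\mathbb P_{(\boldsymbol x,\boldsymbol\mu)}$,

$$\mathbb E[M_{t+1}\mid\mathcal F_t]-M_t=h(Y_t)-c+PV_{T-t-1}(Y_t)-V_{T-t}(Y_t)\le0.$$

On its complement, $M_{t+1}-M_t=V_{T-t-1}(Y_t)-V_{T-t}(Y_t)\le0$. So $(M_t)$ is a supermartingale with $M_0=0$, bounded below by $-cT$. Optional stopping at $\tau\wedge T$, together with $V_n\ge0$, yields

$$\mathbb E_{(\boldsymbol x,\boldsymbol\mu)}\sum_{n<N_a(\tau\wedge T)}h_{\mu_a,\lambda_a}(X_{a,n})\ \le\ G_{\mu_a,\lambda_a}(x_a)\,\mathbb E_{(\boldsymbol x,\boldsymbol\mu)}[N_a(\tau)].\tag{7}$$

Now apply the chain rule to the relative entropy between the two laws of the history stopped at $\tau\wedge T$. The seed, the initial states and the unchanged arms contribute nothing. A transition of arm $a$ out of $y$ contributes $h_{\mu_a,\lambda_a}(y)$. The relative entropy is therefore the sum of the left-hand sides of (7) over the changed arms.

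The event $\mathcal E_T=\mathcal E\cap\{\tau\le T\}$ is determined by the stopped history. By data processing, the lemma holds with $\mathcal E_T$ in place of $\mathcal E$. Finally $\mathcal E_T\uparrow\mathcal E$, and $D_2$ is lower semicontinuous on $[0,1]^2$. ■

### A.4. Proof of Remark 10

Let $L=\log(1/\delta)$ and $\mathcal E=\{\tau<\infty,\ \hat a=a^*(\boldsymbol\mu)\}$. Put $r(\boldsymbol x)=\mathbb P_{(\boldsymbol x,\boldsymbol\mu)}(\mathcal E^c)$ and $r'(\boldsymbol x)=\mathbb P_{(\boldsymbol x,\boldsymbol\lambda)}(\mathcal E)$. These have mean at most $\delta$ under $\bigotimes_a\pi_{\mu_a}$ and $\bigotimes_a\pi_{\lambda_a}$, respectively.

We use the Donsker–Varadhan inequality $\nu(f)\le D(\nu\,\|\,\xi)+\log\xi(e^f)$ twice. With Bernoulli laws, it gives $D_2(1-r\,\|\,r')\ge(1-r)L-\log(1+r'/\delta)$. Hence the left-hand side of (2) is at least

$$L\Big(1\wedge\min_{a\in J}U_a(x_a)\Big)-Lr(\boldsymbol x)-\log\big(1+r'(\boldsymbol x)/\delta\big).$$

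Average this under $\bigotimes_a\pi_{\mu_a}$. By (3), the first two terms contribute at least $L/(m+1)-\delta L$. By the Donsker–Varadhan inequality again, the logarithm has mean at most $\sum_{a\in J}D(\pi_{\mu_a}\,\|\,\pi_{\lambda_a})+\log2$. ■

## Appendix B. Optimality of the Constants

### B.1. Marked Chains

In all our constructions a state is a pair $(j,s)$. The *phase* $j$ lies in $\{0,\dots,p-1\}$. The *mark* $s$ lies in a finite set of integers that are at least $-2$, and this set may depend on $j$. We identify $(j,s)$ with the real number $s+j/p$, which determines it. The kernels have the form

$$P_\theta\big((i,s),(j,s')\big)=C_\theta(i,j)\,\nu_{j,\theta}(s'),\tag{8}$$

where $\theta$ ranges over an interval. Here $C_\theta$ is an irreducible stochastic matrix whose support does not depend on $\theta$, and $\nu_{j,\theta}$ is a positive distribution on the marks of phase $j$. Given the initial state and the phases, the marks at times $n\ge1$ are independent, with laws $\nu_{j,\theta}$.

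We call such a family *marked* if $P_\theta$ is continuous in $\theta$, and if both its stationary mean and

$$g(\theta):=\sum_s\min(s,1)\,\nu_{0,\theta}(s)$$

are strictly increasing in $\theta$. A marked family is a continuous family in the sense of Section 2. In this appendix we index models and relative entropies by $\theta$ instead of by the mean.

Our strategies first run a quick test, and fall back on the following procedure if it is inconclusive. Let $H$ be the largest mean number of transitions until an arm next lands in phase $0$, over all arms and starting phases.

**Lemma 13** *For a marked family and $\delta'\in(0,1)$, there is a procedure that, from any states, finds the best arm with probability at least $1-\delta'$. If the largest $g(\theta_a)$ exceeds all the others by at least $\Delta>0$, the procedure uses at most $KH\,n_0(K,\delta',\Delta)$ transitions on average. The finite number $n_0$ depends only on its arguments.*

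**Proof** In each round, play every arm until its next transition into phase $0$, and record $\min(s,1)$. By the strong Markov property, the records of arm $a$ are i.i.d. in $[-2,1]$ with mean $g(\theta_a)$. Let

$$r_n=3\sqrt{\frac{\log(4Kn^2/\delta')}{2n}}.$$

Stop after round $n$ if one arm's average exceeds all the others by more than $2r_n$, and answer that arm.

An error requires that in some round $n$, some average deviates from its mean by more than $r_n$. By Hoeffding's inequality, this has probability at most $\sum_nK\cdot\delta'/(2Kn^2)<\delta'$.

Once $r_n<\Delta/4$, continuing past round $n$ requires a deviation larger than $\Delta/4$, which has probability at most $2Ke^{-n\Delta^2/72}$. This bounds the mean number of rounds in terms of $K,\delta',\Delta$. Given the past, each round has mean length at most $KH$. ■

For the quick test, let $d_a\in\{1,\dots,p\}$ be $p$ minus the phase of $X_{a,0}$.

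1. Sample every arm once. Let $\bar a\in\{1,2\}$ minimize $d_a$, with ties going to arm $1$.
2. Observe $d_{\bar a}$ transitions of arm $\bar a$, and one transition of every other arm.
3. If arm $\bar a$ is now in phase $0$ and the current marks of the arms are $(1,-1,-2,\dots,-2)$, answer $1$. Otherwise run the procedure of Lemma 13.

**Lemma 14** *Suppose that a marked family satisfies, for some $\delta_1\in(0,\delta)$ and all $\theta<\theta'$,*

$$\nu_{i,\theta}(1)\,\nu_{j,\theta'}(-1)\le\delta_1\ \text{ if }i=0\text{ or }j=0,\qquad\nu_{i,\theta}(1)\,\nu_{j,\theta'}(-2)\le\delta_1\ \text{ for all }i,j.\tag{9}$$

*Then the strategy above, with $\delta'=\delta-\delta_1$, is $\delta$-PC. If $\varphi$ is the probability that it falls back on Lemma 13, then*

$$\mathbb E[\tau]\le2K-1+\mathbb E\min(d_1,d_2)+\varphi\,KH\,n_0(K,\delta-\delta_1,\Delta).\tag{10}$$

**Proof** Suppose that the best arm is $b\ne1$, so that $\theta_1<\theta_b$. Condition on the initial states and on the phases seen in step 2. Every arm has made a transition, so the current marks are independent with laws $\nu_{j_a,\theta_a}$, where $j_a$ is the current phase of arm $a$.

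If $b=2$, a quick answer requires $j_1=0$ or $j_2=0$, and the marks $1$ and $-1$ on arms $1$ and $2$. If $b\ge3$, it requires the marks $1$ and $-2$ on arms $1$ and $b$. By (9), a wrong quick answer has probability at most $\delta_1$ in both cases. The fallback adds at most $\delta-\delta_1$.

Counting samples gives (10). Its right-hand side is bounded uniformly in the initial states, so $\mathbb E[\tau]<\infty$ in every model. ■

When the initial phases are uniform,

$$\mathbb E\min(d_1,d_2)=\sum_{k=1}^p\frac{k^2}{p^2}=\frac p3+\frac12+\frac1{6p}<\frac p3+1.\tag{11}$$

### B.2. Proof of Theorem 11(a)

Fix $p\ge2$, numbers $0<\varepsilon<\delta_1<\delta$ and $0<\eta<\delta_1-\varepsilon$, and an integer $M\ge22/\eta$. The marks are $\{-2,-1,0,1,M\}$, and $C_\theta$ is the shift $j\mapsto j+1\bmod p$.

Write $e_s$ for the point mass at $s$, and let $\chi=\varepsilon e_{-1}+(1-2\varepsilon)e_0+\varepsilon e_1$. For $\theta\in[0,6]$, define $\bar\nu_{j,\theta}$ by linear interpolation in the following table.

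| $\theta$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $j=0$ | $e_{-2}$ | $e_{-1}$ | $\chi$ | $\chi$ | $\chi$ | $\chi$ | $e_1$ |
| $j\ne0$ | $e_{-2}$ | $e_{-1}$ | $e_{-1}$ | $e_1$ | $e_{-1}$ | $e_1$ | $e_1$ |

Then set

$$\nu_{j,\theta}=(1-\eta)\bar\nu_{j,\theta}+\eta\,\xi_\theta,\qquad\xi_\theta=\frac{e_{-2}+e_{-1}+e_1+(7-\theta)e_0+(1+\theta)e_M}{11}.$$

As a function of $\theta$, the mean of each $\nu_{j,\theta}$ has slope at least $-2(1-\eta)+\eta M/11>0$, and $g$ has slope at least $\eta/11$. The stationary phase is uniform, so the family is marked.

To check (9), let $\theta<\theta'$. The table shows the following.

- If $\bar\nu_{0,\theta}(1)>\varepsilon$, then $\theta'>\theta>5$, and so $\bar\nu_{j,\theta'}(-1)\le\varepsilon$ for all $j$.
- If $\bar\nu_{0,\theta'}(-1)>\varepsilon$, then $\theta<\theta'<2$, and so $\bar\nu_{i,\theta}(1)\le\varepsilon$ for all $i$.
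- If $\bar\nu_{j,\theta'}(-2)>0$, then $\theta<\theta'<1$, and so $\bar\nu_{i,\theta}(1)=0$ for all $i$.

Each product in (9) therefore has a factor that is at most $\varepsilon+\eta<\delta_1$.

Consider the stationary model with parameters $(6,1,0,\dots,0)$. Here $\varphi\le K\eta$ and $H=p$. Since $g(6)-g(1)\ge2(1-\eta)$, we may take $\Delta=1$. By (10) and (11), $\mathbb E[\tau]\le p/3+2K$ for all small $\eta$.

The vector $(3,4,0,\dots,0)$ is an alternative. We have $D(\theta\,\|\,\theta')=\frac1p\sum_jD(\nu_{j,\theta}\,\|\,\nu_{j,\theta'})$ and $D(\xi_\theta\,\|\,\xi_{\theta'})\le\log11$. In the phases $j\neq0$, columns $6$ and $3$ of the table agree, and so do columns $1$ and $4$. Joint convexity of relative entropy gives

$$T^*(\boldsymbol\mu)^{-1}\le\max\{D(6\,\|\,3),\,D(1\,\|\,4)\}\le\frac1p\log\frac1\varepsilon+\eta\log11.$$

Hence

$$\frac{\mathbb E[\tau]}{T^*(\boldsymbol\mu)}\le\Big(\frac p3+2K\Big)\Big(\frac1p\log\frac1\varepsilon+\eta\log11\Big).$$

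Choosing $\varepsilon$ close to $\delta$, then $p$ large, and then $\eta$ small makes the right-hand side less than $c$. ■

### B.3. Proof of Theorem 11(b)

Let $p=\lceil2\sqrt{KL}\rceil$, $B\ge\log(2/\delta)$ and $\eta\in(0,1)$. Put $\varepsilon_0=\delta/2$, and $\varepsilon_j=1$ for $j\ne0$. On the marks $(-2,-1,0,1)$, let $\nu_j$ be the distribution proportional to

$$\omega_j=(\varepsilon_je^{-2B},\ \varepsilon_j,\ 1,\ \varepsilon_j).$$

The generator is the positive matrix

$$P\big((i,s),(j,s')\big)=\Big((1-\eta)1\{j=i+1\bmod p\}+\frac\eta p\Big)\nu_j(s').$$

Its rows depend only on the phase, and hence so does $v_\theta$. The exponential family (1) therefore has the form (8), with $\nu_{j,\theta}(s)\propto\omega_j(s)e^{\theta s}$. The function $g$ is the mean of a nondegenerate exponential tilt, so it is strictly increasing and the family is marked.

Since $\omega_j(0)=1$, we have $\nu_{j,\theta}(s)\le\omega_j(s)e^{\theta s}$. Also, a probability is at most its square root. For $\theta<\theta'$ this gives

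$$\nu_{i,\theta}(1)\nu_{j,\theta'}(-1)\le\varepsilon_i\varepsilon_j,\qquad\nu_{i,\theta}(1)\nu_{j,\theta'}(-2)\le e^\theta e^{-B-\theta'}\le e^{-B}.$$

So (9) holds with $\delta_1=\delta/2$.

Consider the stationary model with parameters $(B,-B,-3B,\dots,-3B)$. The alternatives $(0,\zeta,-3B,\dots,-3B)$ with $\zeta\downarrow0$ show that

$$T^*(\boldsymbol\mu)^{-1}\le\max\{D(B\,\|\,0),\,D(-B\,\|\,0)\}.$$

Fix $B$ and let $\eta\downarrow0$. The generator at $\eta=0$ is still irreducible, so the Perron roots and normalized Perron vectors converge. Consequently the kernels $P_\theta$, their stationary distributions, $H$ and $\varphi$ converge to their values at $\eta=0$. So does $D(\theta\,\|\,0)$, because (1) gives $D(\theta\,\|\,0)=\theta\mu_\theta-\log\rho(\theta)$, where $\mu_\theta$ is the stationary mean.

At $\eta=0$ every $C_\theta$ is the shift. The stationary phase is then uniform, $H=p$, and

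$$D(\theta\,\|\,0)=\frac1p\sum_jD(\nu_{j,\theta}\,\|\,\nu_j)\le\frac1p\sum_j\sum_s\nu_{j,\theta}(s)\log\frac1{\nu_j(s)}.\tag{12}$$

Now let $B\to\infty$ at $\eta=0$. The laws $\nu_{j,B}$, $\nu_{j,-B}$ and $\nu_{j,-3B}$ converge to the point masses at $1$, $-1$ and $-2$. Thus $\varphi\to0$, and eventually we may take $\Delta=1$. For $\theta=\pm B$ the mark $-2$ contributes $O(Be^{-B})$ to (12), so the right-hand side of (12) tends to

$$\frac1p\Big(\log\Big(2+\frac2\delta\Big)+(p-1)\log3\Big)<\log3+\frac Lp,$$

where we used $\delta<1/2$.

Both this inequality and (11) are strict. We can therefore choose $B$ large, and then $\eta>0$ small, so that $\mathbb E[\tau]\le p/3+2K$ and $T^*(\boldsymbol\mu)^{-1}\le\log3+L/p$. Finally, $2\sqrt{KL}\le p\le2\sqrt{KL}+1$ gives

$$\frac{\mathbb E[\tau]}{T^*(\boldsymbol\mu)}\le\frac L3+\frac{2KL}p+\frac{p\log3}3+2K\log3\le\frac L3+2\sqrt{KL}+3K.\qquad\blacksquare$$

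### B.4. Proof of Proposition 12

Take $p=3$ and a small $\gamma>0$, and define $\gamma'\in(0,1)$ by $1/\gamma+1+1/\gamma'=R/\gamma$. The phase chain does not depend on $\theta$, and its nonzero entries are

$$C(1,0)=\gamma,\quad C(1,1)=1-\gamma,\quad C(0,2)=1,\quad C(2,1)=\gamma',\quad C(2,2)=1-\gamma'.$$

A cycle through the three phases has mean length $R/\gamma$. So phases $1$ and $0$ have stationary probabilities $1/R$ and $\gamma/R$.

Phases $1$ and $2$ carry only the mark $0$. In phase $0$, the marks $(-1,0,1)$ have probabilities proportional to $(\varepsilon e^{-\theta},1,\varepsilon e^\theta)$, where $\theta\in\mathbb R$ and $\varepsilon=\sqrt{\delta/2}$. This is a marked family on five states.

The strategy samples both initial states and plays each arm until its next transition into phase $0$. It answers $1$ if the two marks are $(1,-1)$, and otherwise runs the procedure of Lemma 13 with $\delta'=\delta/2$. If $\theta_1<\theta_2$, the quick answer has probability at most $\varepsilon^2e^{\theta_1-\theta_2}\le\delta/2$. The strategy has finite mean duration, so it is $\delta$-PC.

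Take the parameters $(B,-B)$ and start both arms at the single state of phase $1$, so that $R_1=R_2=R$. The first stage takes $2+2/\gamma$ samples on average. As $B\to\infty$, the fallback probability tends to zero, $H$ stays fixed, and eventually we may take $\Delta=1$. Thus $\mathbb E[\tau]\le2/\gamma+3$ for large $B$.

The alternatives $(0,\zeta)$ with $\zeta\downarrow0$ give

$$T^*(\boldsymbol\mu)^{-1}\le\frac\gamma R\max_{\pm}D(\nu_{0,\pm B}\,\|\,\nu_{0,0})\le\frac\gamma R\log\Big(2+\frac1\varepsilon\Big).$$

So $T^*(\boldsymbol\mu)\to\infty$ as $\gamma\to0$. Since $\delta<1/2$, we have $(2+1/\varepsilon)^2<8/\delta$. For all small $\gamma$ we conclude that

$$\frac{\mathbb E[\tau]}{T^*(\boldsymbol\mu)}\le\frac{2+3\gamma}R\log\Big(2+\frac1\varepsilon\Big)\le\frac1R\log\frac8\delta.\qquad\blacksquare$$
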